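# A fiducial approach to binomial deconvolution with unequal numbers of trials: finite-sample coverage and optimal length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ binomial counts with known numbers of trials $m_1,\dots,m_n$, whose success probabilities are drawn from an unknown distribution $F$. We ask how short a confidence interval for $F(t)$, $0<t<1$, can be if it must cover for every $F$. We construct fiducial limits with finite-sample coverage for every $F$ and every fixed design. Lengths are evaluated at distributions whose density $f$ is bounded, and bounded below by a multiple of a power of $p(1-p)$. For every design, our interval has the smallest possible order of expected length, which we give explicitly. Suppose also that $f$ is continuous at $t$ and that the design is regular, as it is whenever the $m_i$ tend to infinity with bounded ratios. Then the length is asymptotic to
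$$2z\sqrt{F(t)\{1-F(t)\}/n}+2\pi f(t)\sqrt{t(1-t)}\,/K,$$
where $z$ is a normal quantile and $K$ is an integer computed from the design. No equal-tailed interval improves on this. For equal $m_i=m$, the length available from the unobserved probabilities is attainable if and only if $m\gg n/\log n$. With $T$ trials in total, the best fixed design gives length of order $T^{-1/3}$, whereas the best equal design gives $(T\log T)^{-1/4}$.

**Keywords:** Fiducial inference, Empirical Bayes, Confidence intervals, Binomial mixtures, Extremal polynomials

## 1 Introduction

Efron (2016) made the following problem a central example of empirical Bayes analysis. Probabilities $P_1,\dots,P_n$ are drawn independently from an unknown distribution function $F$ on $[0,1]$, and we see only the conditionally independent counts
$$X_i\mid P_i\sim \mathrm{Bin}(m_i,P_i),\qquad i=1,\dots,n.$$
The positive integers $m_i$ are known and nonrandom, and we call them the *design*. They are often very unequal: in Efron's intestinal surgery data they range from 1 to 69. We want a confidence interval for $F(t)$ at a given $t\in(0,1)$.

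Cui and Hannig (2020) treated this problem by generalized fiducial inference (Hannig et al., 2016), which needs neither a prior nor a parametric model for $F$. Their Bernstein–von Mises theorem applies when $\min_i m_i$ grows faster than $n^4\log n$, so that every $P_i$ is practically observed. They found their intervals too conservative in some simulations, and they asked what happens when the rate $n^{-1/2}$ is out of reach. Both points lead to one question. How short can an interval that assumes nothing about $F$ be, for a given design, and can a fiducial method attain that length?

Intervals that cover for every $F$ were constructed by Ignatiadis and Wager (2022) and by Basu, Brill and Yekutieli (2023), and the latter ask whether shorter ones exist. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) estimate $F$ in Wasserstein distance. Lee, Baćak and Kennedy (2025) and Lee and Kennedy (2026) estimate a smooth mixing density.

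The closest work is that of Lin et al. (2026). For equal $m_i=m$ they determine, up to constants, the minimax risk and interval length over margin classes. For the class corresponding to a bounded density, their order is $n^{-1/2}+\{m\min(m,\log n)\}^{-1/2}$, which already exhibits the scale $m\asymp n/\log n$. They leave sharp constants open.

We propose new fiducial limits that are valid in finite samples (Theorem 3.1). At densities satisfying the two bounds in Assumption 1, we prove three further results.

1. We find the optimal order of length for *every* design, and our limits attain it (Theorem 3.2).
2. For regular designs and a density continuous at $t$, we find the *exact* asymptotic length (Theorem 3.3). One formula covers all growth rates of the $m_i$. The lower bound holds at the given $F$ itself.
3. We find the optimal order over all fixed allocations of a budget of trials. Unequal allocation beats equal allocation by a power of the budget (Corollary 2).

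Several ingredients are known.

- Bracketing a target between functions that have unbiased estimators is used by Lin et al. (2026) and in the works they cite. Our brackets are Selberg's polynomials, in the form given by Vaaler (1985).
- The eigenvalues in Lemma 1 are classical; see Diaconis, Khare and Saloff-Coste (2008).
- The Dirichlet weights are those of Gaffke (2005) and of the uncensored case of Cui and Hannig (2019).
- Comparing linear procedures with a least favorable alternative follows Donoho (1994) and Armstrong and Kolesár (2018).

Section 2 describes the method and Section 3 states the theory. Section 4 gives consequences for the choice of design, and Section 5 lists open problems. The proofs are in the Appendix.

## 2 Methodology

### 2.1 The resolution of a design

Put $\lambda_0(m)=1$, $\lambda_j(m)=0$ for $j>m$, and
$$\lambda_j(m)=\prod_{l=1}^j\frac{m-l+1}{m+l},\qquad 1\le j\le m .$$
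This number measures how much information a count with $m$ trials retains about the $j$th Chebyshev coefficient of $F$. Define
$$I_j=\sum_{i=1}^n\lambda_j(m_i),\qquad K=\max\{k\ge0:I_k\ge k\},\qquad N=K+1. \tag{1}$$
We call $K$ the *resolution* of the design. For example, if all $m_i=20$, then $K=6$ for $n=50$ and $K=9$ for $n=1000$. We also need
$$s^2=\frac1{N^2}+\sum_{j=1}^K\frac1{j^2I_j},\qquad \eta^2=\sum_{j=1}^K\frac1{j^2}\Big(\frac1{I_j}-\frac1n\Big). \tag{2}$$
The sequence $I_j$ is nonincreasing and $I_0=n$. Hence $K\le n$ and $s\ge\max(n^{-1/2},N^{-1},\eta)$.

### 2.2 Data generating equation

Write $p=\sin^2(\phi/2)$ with $\phi\in[0,\pi]$. Let $\tau$ be the angle of $t$, and let $\chi(\phi)=1\{\phi\le\tau\}$. With $\vartheta(u)=\pi u(1-u)\cot(\pi u)+u$, define
$$M^\pm(\phi)=\frac\tau\pi+\frac2\pi\sum_{j=1}^K\vartheta\Big(\frac jN\Big)\frac{\sin j\tau}{j}\cos j\phi\ \pm\ \frac1N\Big\{1+2\sum_{j=1}^K\Big(1-\frac jN\Big)\cos j\tau\cos j\phi\Big\}.$$
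Lemma 2 shows that $M^-\le\chi\le M^+$. Write $M^\pm=\sum_{j=0}^KM_j^\pm\cos j\phi$.

For a function $u$ of $\phi$, let $A_mu(x)$ be its expectation when $p\sim\mathrm{Beta}(x+\frac12,m-x+\frac12)$. We replace each count by two scores,
$$Y_i^\pm=A_{m_i}\widetilde M^\pm(X_i),\qquad \widetilde M^\pm(\phi)=\sum_{j=0}^K\frac n{I_j}M_j^\pm\cos j\phi .$$
By Lemma 1, for every $F$,
$$\frac1n\sum_{i=1}^nEY_i^-=\int M^-dF\ \le\ F(t)\ \le\ \int M^+dF=\frac1n\sum_{i=1}^nEY_i^+. \tag{3}$$
Let $Y_0^+$ be the largest possible value of any $Y_i^+$, and let $Y_0^-$ be the smallest possible value of any $Y_i^-$. All these numbers are bounded in absolute value by $B=3+2n\eta$ (Lemma 3).

Suppose for a moment that the $m_i$ are equal. Then $Y_i^+=H^{-1}(W_i)$, where the $W_i$ are independent uniforms and $H$ is an unknown distribution on $(-\infty,Y_0^+]$. Inverting this equation as in Cui and Hannig (2019) gives a random set of distributions $H$. Its stochastically largest member places the uniform spacings on $Y_0^+,\dots,Y_n^+$. By (3), the mean of $H$ bounds $F(t)$ from above.

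Guided by this, for any design we define the *upper and lower fiducial bounds* for $F(t)$ by
$$F^U=\sum_{i=0}^nD_iY_i^+,\qquad F^L=\sum_{i=0}^nD_iY_i^-, \tag{4}$$
where $(D_0,\dots,D_n)\sim\mathrm{Dirichlet}(1,\dots,1)$ is independent of all the $(P_i,X_i)$. These differ from the bounds of Cui and Hannig (2020), and they are defined for one $t$ at a time.

### 2.3 Sampling and inference

Independent draws from (4) require only Dirichlet vectors, so no Markov chain is needed. Fix $\alpha\in(0,1/2)$, and let $q_\gamma$ denote a $\gamma$ quantile given the data. The proposed limits are
$$U=q_{1-\alpha}(F^U)+c_\alpha B/n,\qquad L=q_\alpha(F^L)-c_\alpha B/n. \tag{5}$$
The constant $c_\alpha$ comes from Lemma 4 and depends only on $\alpha$. When the $m_i$ are equal it may be replaced by zero. Our point estimator is
$$\widehat F(t)=\frac1{2n}\sum_{i=1}^n(Y_i^++Y_i^-).$$

## 3 Theoretical results

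Call a possibly randomized upper limit $U'$ *valid* if $pr_G\{U'<G(t)\}\le\alpha$ for every distribution $G$ on $[0,1]$. Valid lower limits are defined in the same way. Two valid limits form an equal-tailed interval with coverage at least $1-2\alpha$.

**Theorem 3.1.** *For every $n$ and every design, the limits $L$ and $U$ are valid. If the $m_i$ are equal, they remain valid with $c_\alpha$ replaced by zero.*

We evaluate length at distributions of the following kind. They include the beta and beta-mixture examples of Cui and Hannig (2020).

**Assumption 1.** $F$ has a density $f$ with $b\{p(1-p)\}^a\le f(p)\le1/b$ on $(0,1)$, for some $a\ge0$ and $b>0$.

**Theorem 3.2.** *Under Assumption 1 there are constants $0<c<C$, depending only on $(a,b,t,\alpha)$, such that for every $n$ and every design:*

*(a) $E_F|U-L|\le Cs$.*

*(b) Every interval that covers $G(t)$ with probability at least $1-2\alpha$ for all $G$ has expected length at least $cs$ under $F$.*

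*Moreover, for each $f_{\max}>1$, the minimax root mean squared error for $F(t)$ over densities bounded by $f_{\max}$ lies between two positive multiples of $s$, and $\widehat F(t)$ attains this order. The multiples depend only on $(f_{\max},t)$.*

For exact constants we fix $F$ and let $n\to\infty$ along a sequence of designs. We call the sequence *regular* if it satisfies the next assumption.

**Assumption 2.** (i) $K\to\infty$. (ii) $\eta=o(s)$. (iii) $I_{\lceil(1+\epsilon)K\rceil}=o(K^2s)$ for every $\epsilon>0$.

By (2), this implies $s\asymp n^{-1/2}+K^{-1}$.

**Proposition 1.** *Let $\bar m=\max_im_i\to\infty$. Assumption 2 holds in each of the following cases.*

*(a) The ratio $\bar m/\min_im_i$ is bounded.*

*(b) $\bar m\log n=o(n)$, and for some fixed $\theta>0$ at least $\theta n$ units have $m_i\ge\theta\bar m$.*

*(c) $(\min_im_i)(\log n)/n\to\infty$.*

*If all $m_i=m\to\infty$, then*
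$$K\sim\begin{cases}\kappa m,&(\log n)/m\to\gamma\in(0,\infty],\\[2pt] \{m\log(n/\sqrt m)\}^{1/2},&\log n\ll m\ll n^2,\end{cases} \tag{6}$$
*where $\kappa\in(0,1]$ solves $(1+\kappa)\log(1+\kappa)+(1-\kappa)\log(1-\kappa)=\min(\gamma,\log4)$.*

Let $\Phi$ be the standard normal distribution function, and put
$$z=\Phi^{-1}(1-\alpha),\qquad\sigma^2=F(t)\{1-F(t)\},\qquad r=\frac{\pi f(t)\sqrt{t(1-t)}}K,\qquad \ell_n=2r+\frac{2z\sigma}{\sqrt n}.$$
An oracle who saw the $P_i$ would use the estimate and the fiducial variable
$$\widehat F_n=\frac1n\sum_{i=1}^n1\{P_i\le t\},\qquad \widetilde F=\sum_{i=1}^nD_i1\{P_i\le t\}.$$

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold and that $f$ is continuous at $t$.*

*(a) Under the joint law of the data and the weights,*
$$F^U=\widetilde F+r+o_p(s),\qquad F^L=\widetilde F-r+o_p(s).$$
*Consequently*
$$U=\widehat F_n+r+\frac{z\sigma}{\sqrt n}+o_p(s),\qquad L=\widehat F_n-r-\frac{z\sigma}{\sqrt n}+o_p(s), \tag{7}$$
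*and $(U-L)/\ell_n\to1$ in probability.*

*(b) Let $L'$ and $U'$ be any valid limits. For all $u\ge0$ and $\delta>0$,*
$$\begin{aligned}\limsup_n\ pr_F\{U'\le F(t)+r+u\sigma n^{-1/2}-\delta s\}&\le\Phi(u-z),\\ \limsup_n\ pr_F\{L'\ge F(t)-r-u\sigma n^{-1/2}+\delta s\}&\le\Phi(u-z).\end{aligned} \tag{8}$$
*In particular, $\liminf_n pr_F\{U'-L'\ge(1-\delta)\ell_n\}>0$ for every $\delta>0$.*

Part (a) is a Bernstein–von Mises theorem with a gap: each fiducial bound is the oracle fiducial variable plus a deterministic shift. Part (b) says that no valid method can reduce the shift. Indeed, by (7) and (8), every quantile of $U'$ of fixed order in $(\alpha,1)$ is at least the corresponding quantile of $U$, up to $o(s)$.

**Remark 1.** If $K=o(\sqrt n)$, then $z$ drops out of $\ell_n$. Each endpoint of a two-sided interval is a one-sided limit at the same confidence level. So in this regime the last assertion of Theorem 3.3 applies to all intervals with a fixed confidence level above $1/2$, whether or not they are equal-tailed.

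**Remark 2.** For equal designs with $m\to\infty$ and $m\le\log_4n$, we have $K\sim m$. Then $2r$ agrees with the classical asymptotic width of the range of $F(t)$ given $m$ moments (Karlin and Studden, 1966; Máté, Nevai and Totik, 1991). For larger $m$, formula (6) says how many of those moments the data effectively determine.

## 4 Choice of the design

We first ask how many trials make the binomial noise negligible.

**Corollary 1.** *Suppose that Assumption 1 holds and that $f$ is continuous at $t$.*

*(a) If $(\min_im_i)(\log n)/n\to\infty$, then the fiducial laws of $\sqrt n(F^U-\widehat F_n)$ and $\sqrt n(F^L-\widehat F_n)$ converge weakly to $\mathrm{Normal}(0,\sigma^2)$ in probability. Also $\sqrt n(U-L)\to2z\sigma$ in probability.*

*(b) If $\max_im_i=O(n/\log n)$ along a subsequence, then no valid limits satisfy $\sqrt n(U'-L')\to2z\sigma$ in probability.*

*(c) If all $m_i=m\sim\gamma n/\log n$ with $0<\gamma<\infty$, then*
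$$\sqrt n\,\ell_n\to2z\sigma+2\pi f(t)\sqrt{2t(1-t)/\gamma}.$$

Thus, for inference at a fixed $t$, the bounds (4) lower the requirement of more than $n^4\log n$ trials to $m_i\gg n/\log n$. No valid limits attain the oracle length with $O(n/\log n)$ trials per unit.

Next we fix the total number of trials, and allow both $n$ and the $m_i$ to be chosen in advance.

**Corollary 2.** *Under Assumption 1, minimize the expected length at $F$ over all fixed designs with $\sum_im_i\le T$ and all intervals with coverage at least $1-2\alpha$ for every $G$. As $T\to\infty$, the infimum is of order $T^{-1/3}$. This order is attained by (5) with*
$$n=\lfloor(T/5)^{5/6}\rfloor,\qquad m_i=\big\lceil\min\{(n/i)^{4/3},\,n^{4/5}\}\big\rceil. \tag{9}$$
*If the $m_i$ must be equal, the infimum is of order $(T\log T)^{-1/4}$.*

In (9), many units with few trials determine the low frequencies of $F$, and a few units with many trials determine the high ones. The same idea underlies multilevel nested simulation (Giles and Haji-Ali, 2019). Corollary 2 adds coverage for every $F$ and a matching lower bound over all fixed designs.

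## 5 Discussion

We have given fiducial limits for binomial deconvolution that cover for every mixing distribution. Under Assumption 1, their length has the optimal order for every design. For regular designs and a density continuous at $t$, it also has the optimal constant. Some problems remain open.

1. We do not know the exact constant for designs that violate Assumption 2, or the best constant in Corollary 2.
2. Densities that vanish inside $(0,1)$, and distributions with atoms, are covered by Theorem 3.1 but not by the length results. The exact worst-case constants over the margin classes of Lin et al. (2026) are also not determined here.
3. We have not optimized $c_\alpha$ or studied the method numerically. A small explicit constant would be useful for unequal designs.
4. Simultaneous bands, and sequential choice of the $m_i$, need further work.

# Appendix

Let $\Pi$ be the uniform probability on $[0,\pi]$, which is $\mathrm{Beta}(\frac12,\frac12)$ on the $p$ scale. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\Pi)$. Write $g_m(x\mid\phi)$ for the binomial probabilities, and put $\nu_m(x)=\int g_m(x\mid\phi)\,d\Pi$. Then
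$$A_mu(x)=\frac1{\nu_m(x)}\int u(\phi)g_m(x\mid\phi)\,d\Pi.$$
We identify distributions on the two scales, and $\phi_i$ is the angle of $P_i$. A density $f$ corresponds to the $\Pi$-density $h=\pi f(p)\sqrt{p(1-p)}$, so $r=h(\tau)/K$. The positive constants $c,C$ may change from line to line. They never depend on $n$ or the individual $m_i$.

## A Lemmas

**Lemma 1.** *(a) The operator $\Lambda_mu(\phi)=\sum_xg_m(x\mid\phi)A_mu(x)$ satisfies*
$$\langle\Lambda_mu,v\rangle=\sum_x\nu_m(x)A_mu(x)A_mv(x),\qquad\Lambda_m\cos j\phi=\lambda_j(m)\cos j\phi.$$
*(b) The number $\lambda_j(m)$ is nondecreasing in $m$, and*
$$\lambda_{j+1}(m+1)\le\lambda_j(m),\qquad\lambda_{j+1}(m)\le e^{-j/m}\lambda_j(m),\qquad\lambda_j(m)\ge1-j^2/m.$$
*Also $\lambda_j(m)\ge e^{-2j^2/m}$ for $j\le m/2$, and $\sum_jj\lambda_j(m)=m/2$.*

*Proof.* (a) The first identity follows from the definitions and shows that $\Lambda_m$ is self-adjoint. For $u=p^j$ we have $A_mu(x)=\prod_{l=1}^j(x+l-\frac12)/(m+l)$. By the factorial moments of the binomial law, $\Lambda_mp^j$ is a polynomial of degree at most $j$ in which $p^j$ has coefficient $\lambda_j(m)$. A self-adjoint operator with this triangular form has the orthogonal polynomials of $\Pi$ as eigenfunctions. These are the functions $\cos j\phi$.

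(b) Each factor of $\lambda_j(m)$ increases with $m$. For $j\le m$,
$$\frac{\lambda_{j+1}(m+1)}{\lambda_j(m)}=\frac{(m+1)^2}{(m+j+1)(m+j+2)}\le1,\qquad\frac{\lambda_{j+1}(m)}{\lambda_j(m)}=\frac{m-j}{m+j+1}\le1-\frac jm.$$
The $l$th factor equals both $1-\frac{2l-1}{m+l}$ and $(1+\frac{2l-1}{m-l+1})^{-1}$, which gives the two lower bounds. Finally, $2j\lambda_j=(m+j)\lambda_j-(m+j+1)\lambda_{j+1}$, and this telescopes. ∎

Let
$$\Delta_k(x)=\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)e^{ijx}=\frac{\sin^2(kx/2)}{k\sin^2(x/2)}$$
be the Fejér kernel. Vaaler (1985, Theorems 6 and 18) proved that $0\le\vartheta\le1$ on $(0,1)$ and that, for $x\notin2\pi\mathbb Z$,
$$\Big|\sum_{j=1}^\infty\frac{\sin jx}{\pi j}-\sum_{j=1}^K\vartheta\Big(\frac jN\Big)\frac{\sin jx}{\pi j}\Big|\le\frac{\Delta_N(x)}{2N}. \tag{10}$$

**Lemma 2.** *We have $0\le\pm(M^\pm-\chi)\le2$, $\int|M^\pm-\chi|\,d\Pi=1/N$, and $|M_j^\pm|\le2/j$ for $j\ge1$. Put $\beta^\pm=\int(M^\pm-\chi)\,dF$. If $f$ is bounded, then $|\beta^\pm|\le C/N$. If also $f$ is continuous at $t$ and $K\to\infty$, then $N\beta^\pm\to\pm h(\tau)$.*

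*Proof.* For $\phi\ne\tau$,
$$\chi(\phi)=\frac\tau\pi+\sum_{j\ge1}\frac{\sin j(\tau-\phi)+\sin j(\tau+\phi)}{\pi j}.$$
The last term in the definition of $M^\pm$ is $\pm R$, where $R=\{\Delta_N(\tau-\phi)+\Delta_N(\tau+\phi)\}/(2N)\le1$. Two applications of (10) give $0\le\pm(M^\pm-\chi)\le2R$. This extends to $\phi=\tau$ by left continuity.

The integral is read from the constant term, and
$$|M_j^\pm|\le\frac2{\pi j}+\frac2N\Big(1-\frac jN\Big)\le\frac2j.$$
Finally, $N|M^\pm-\chi|$ is a probability density with respect to $\Pi$. It is at most $2NR$, which tends to zero uniformly outside each neighborhood of $\tau$. The claims about $\beta^\pm$ follow. ∎

**Lemma 3.** *For every design, $|Y_i^\pm|\le B$ for $0\le i\le n$. Suppose that $f$ is bounded, and put $\xi_i^\pm=Y_i^\pm-\chi(\phi_i)$. Then each of*
$$\frac1{n^2}\sum_{i=1}^nE(\xi_i^\pm)^2,\qquad E(F^U-\widetilde F-\beta^+)^2,\qquad E(F^L-\widetilde F-\beta^-)^2$$
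*is at most $C\{\eta^2+1/(nN)\}$, where $C$ depends only on $\sup f$.*

*Proof.* We treat the upper bound and drop the sign. Since $I_j\ge K$ for $j\le K$, the Cauchy–Schwarz inequality gives
$$\|\widetilde M-M\|_\infty\le2n\sum_{j=1}^K\frac1j\Big(\frac1{I_j}-\frac1n\Big)\le2n\eta\Big(\sum_{j=1}^K\frac1{I_j}\Big)^{1/2}\le2n\eta.$$
As $|M|\le3$ and $A_m$ is an average, $|Y_i|\le B$.

If $\phi_i$ has law $\Pi$, Lemma 1 gives
$$E_\Pi\{Y_i-M(\phi_i)\}^2=\langle\Lambda_{m_i}\widetilde M,\widetilde M\rangle-2\langle\Lambda_{m_i}\widetilde M,M\rangle+\langle M,M\rangle.$$
Because $n^{-1}\sum_i\Lambda_{m_i}\widetilde M=M$, the average over $i$ is
$$\langle M,\widetilde M-M\rangle=\frac12\sum_{j=1}^KM_j^2\Big(\frac n{I_j}-1\Big)\le2n\eta^2.$$
Also $\int(M-\chi)^2d\Pi\le2/N$. Since $h$ is bounded, the first estimate follows.

By (3), $\sum_iE\xi_i=n\beta$. Hence
$$F^U-\widetilde F-\beta=D_0Y_0+\sum_{i=1}^n\Big(D_i-\frac1{n+1}\Big)\xi_i+\frac{\sum_{i}(\xi_i-E\xi_i)}{n+1}-\frac\beta{n+1}.$$
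The second and third terms each have second moment at most $n^{-2}\sum_iE\xi_i^2$, by the Dirichlet covariances and by independence, respectively. The other two have second moment at most $CB^2/n^2\le C(\eta^2+n^{-2})$. It remains to note that $N\le2n$. ∎

**Lemma 4.** *For each $\alpha\in(0,1/2)$ there is a finite $c_\alpha$ with the following property. Let $Y_1,\dots,Y_n$ be independent, with $|Y_i|\le B$ and $Y_i\le Y_0$ for constants $B,Y_0$. Put $\mu=n^{-1}\sum_{i=1}^nEY_i$ and $q=q_{1-\alpha}(\sum_{i=0}^nD_iY_i)$. Then $pr(q+c_\alpha B/n<\mu)\le\alpha$.*

*Proof.* Constants here depend only on $\alpha$, and $z_\gamma=\Phi^{-1}(1-\gamma)$. Let $W$ be a sum of independent centered variables $\zeta_i$ with $E|\zeta_i|^3\le3E\zeta_i^2$, and let $\omega$ be its standard deviation. There is $C_1$ such that
$$pr(W\ge z_\gamma\omega+C_1)\le\gamma<pr(W\ge z_\gamma\omega-C_1),\qquad\alpha/2\le\gamma\le\alpha. \tag{11}$$
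To see this, put $C_0=4/\Phi'(z_{\alpha/2}+1)$. If $\omega\ge C_0$, moving $z_\gamma$ by $C_0/\omega$ changes the normal tail by at least $4/\omega$, while the Berry–Esseen error is at most $3/\omega$. If $\omega<C_0$, Chebyshev's inequality gives (11) for large $C_1$.

Rescale so that $B=1/2$. Put $c=c_\alpha/2$ and $\mu'=\mu-c/n$. We must bound $pr(q<\mu')$, which is zero if $\mu'\le-1/2$. Otherwise $Z_i=\mu'-Y_i\in[-1,1]$ for $i\ge1$. Put
$$S=\sum_{i=1}^nZ_i,\qquad V^2=\sum_{i=1}^nZ_i^2,\qquad v^2=EV^2.$$
Then $S+c$ is centered and has variance at most $v^2$.

Write the $D_i$ as normalized independent standard exponentials $\mathcal E_i$. Since $Y_0>\mu'$, the event $q<\mu'$ implies
$$pr\Big\{\sum_{i=1}^n(1-\mathcal E_i)Z_i\ge S\ \Big|\ Y_1,\dots,Y_n\Big\}\le\alpha.$$
As $E|1-\mathcal E_i|^3<3$, the right half of (11) gives $S\ge zV-C_1$. So it suffices to show that
$$pr(S+c\ge zV+c-C_1)\le\alpha. \tag{12}$$
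If $v\le\max(2/\alpha,z)$, this follows from Chebyshev's inequality for large $c$.

Suppose that $v>\max(2/\alpha,z)$. Since $\operatorname{var}(V^2)\le v^2$, we have $E(V-v)^2\le1$. Thus $(V-v)^2\le v$ except on an event of probability at most $1/v$. Moreover,
$$V=v+\frac{V^2-v^2}{2v}-\frac{(V-v)^2}{2v}.$$
Outside the exceptional event, the event in (12) therefore implies
$$W:=S+c-\frac{z(V^2-v^2)}{2v}\ \ge\ zv+c-C_1-\frac z2.$$
This $W$ is a sum of independent centered terms bounded by 3, and $\omega\le v+z/2$. With $\gamma=\alpha-1/v$ we have $z_\gamma\le z+C/v$, so $z_\gamma\omega+C_1\le zv+C_2$. For $c\ge C_1+C_2+z/2$, the left half of (11) bounds the probability in (12) by $\gamma+1/v=\alpha$. ∎

Under Assumption 1, fix an integer $d\ge a+1/2$ and put
$$w(\phi)=\Big\{\frac{p(1-p)}{t(1-t)}\Big\}^d.$$
This is a cosine polynomial of degree $2d$, with $w(\tau)=1$ and $h\ge cw$. For a signed measure $\rho$ on $[0,\pi]$, let $\hat\rho_j=\int\cos j\phi\,d\rho$, and let $\|\rho\|$ be its total variation norm.

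**Lemma 5.** *Under Assumption 1, let $G$ be a distribution with $\Pi$-density at least $h/2$. Suppose that $\hat\rho_j=0$ for $0\le j\le2d$ and that $G'=G+w\rho$ is nonnegative. Then $G'$ is a probability distribution. The Hellinger distance $\mathcal H_m$ between the laws of a count with $m$ trials under $G$ and $G'$ satisfies*
$$\mathcal H_m^2\le C\min\Big\{\sum_{j\ge1}\lambda_j(m)\hat\rho_{j+2d}^2,\ \|\rho\|\Big\}.$$
*The total variation distance between the two laws of the whole sample is at most $(\sum_i\mathcal H_{m_i}^2)^{1/2}$.*

*Proof.* We have $\int w\,d\rho=0$, so $G'$ has mass one. Squared Hellinger distance is at most the $L^1$ distance, which gives the bound $C\|\rho\|$. It is also at most the chi-square divergence.

To bound the latter, put $m'=m+2d$. Then
$$g_m(x\mid\phi)\{p(1-p)\}^d=k_x\,g_{m'}(x+d\mid\phi),\qquad k_x=\binom mx\Big/\binom{m'}{x+d}\le1.$$
So the probability of $x$ under $G$ is at least $ck_x\nu_{m'}(x+d)$. The divergence is therefore at most
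$$C\sum_y\frac{\{\int g_{m'}(y\mid\phi)\,d\rho\}^2}{\nu_{m'}(y)}=2C\sum_{j>2d}\lambda_j(m')\hat\rho_j^2.$$
For the equality, replace $\rho$ by the cosine polynomial density with the same $\hat\rho_0,\dots,\hat\rho_{m'}$, and apply Lemma 1(a). By Lemma 1(b), $\lambda_{j+2d}(m')\le\lambda_j(m)$. The last assertion is the standard bound for product measures. ∎

## B Proof of Theorem 3.1

Apply Lemma 4 to the $Y_i^+$ and to the $-Y_i^-$, and use (3). This proves the first assertion.

Only the second assertion uses the theorem of Vlassis and Thomas (2026), which settles Gaffke's conjecture; see also Bissias and Learned-Miller (2026, Theorem 6). It states that if $Z_1,\dots,Z_n$ are independent and nonnegative with $EZ_i\le1$, then the conditional probability $pr(\sum_{i=1}^nD_iZ_i\le1\mid Z_1,\dots,Z_n)$ is at most $\alpha$ with probability at most $\alpha$.

For equal $m_i$, the $Y_i^+$ have a common mean $\mu\ge F(t)$. If $\mu=Y_0^+$, then $F^U=\mu$ almost surely. Otherwise put $Z_i=(Y_0^+-Y_i^+)/(Y_0^+-\mu)$, so that $\{F^U\ge\mu\}=\{\sum_{i=1}^nD_iZ_i\le1\}$. If $q_{1-\alpha}(F^U)<\mu$, this event has conditional probability at most $\alpha$, and the theorem applies. The lower limit is symmetric. ∎

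## C Proof of Theorem 3.2

*Upper bounds.* Given the data and the $P_i$, the variable $\widetilde F$ has law $\mathrm{Beta}(n\widehat F_n,n+1-n\widehat F_n)$. Hence $E\{\widetilde F-F(t)\}^2\le C/n$. Lemmas 2 and 3 then give $E\{F^U-F(t)\}^2\le Cs^2$.

By Markov's inequality,
$$\alpha\{q_{1-\alpha}(F^U)-F(t)\}^2\le E\big[\{F^U-F(t)\}^2\mid X_1,\dots,X_n\big].$$
Since $B/n\le5s$, we obtain $E|U-F(t)|\le Cs$, and likewise for $L$. This proves (a).

Also $\widehat F(t)=\widehat F_n+(2n)^{-1}\sum_i(\xi_i^++\xi_i^-)$. The same lemmas bound its bias by $C/N$ and its variance by $Cs^2$. Only the upper bound on $f$ has been used.

*Lower bounds.* Put $\gamma_j=\int\chi w\cos\{(j+2d)\phi\}\,d\Pi$. Two integrations by parts give
$$\gamma_j=\frac{\sin\{(j+2d)\tau\}}{\pi(j+2d)}+O(j^{-2}).$$
For all $l$ we have $\sin^2l\tau+\sin^2(l+1)\tau\ge1-|\cos\tau|>0$. So there is $j_0$, depending only on $(d,t)$, such that
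$$\gamma_{j+j_0}^2+\gamma_{j+j_0+1}^2\ge c/j^2\qquad\text{for all }j\ge1.$$

Let $H_j=\max(I_j,N)$. This sequence is nonincreasing, with $H_j\le2I_j$ for $1\le j\le K$ and $H_j=N$ for $j\ge N$. With $J=2N+j_0+1$, it follows that
$$\Gamma^2:=\sum_{j=1}^J\frac{\gamma_j^2}{H_j}\ \ge\ \frac12\sum_{j=1}^{2N}\frac{\gamma_{j+j_0}^2+\gamma_{j+j_0+1}^2}{H_j}\ \ge\ c\sum_{j=1}^{2N}\frac1{j^2H_j}\ \ge\ cs^2.$$
Define
$$\psi(\phi)=\frac1\Gamma\sum_{j=1}^J\frac{\gamma_j}{H_j}\cos\{(j+2d)\phi\}.$$
By Cauchy–Schwarz, $\|\psi\|_\infty\le(J/N)^{1/2}\le C$. So for a small constant $\epsilon$ and $0\le x\le\epsilon$, the function $h+xw\psi$ is the $\Pi$-density of a distribution $G_x$. It satisfies $G_x(t)=F(t)+x\Gamma$. By Lemma 5, the total variation distance between the laws of the sample under $F$ and $G_x$ is at most
$$\frac{Cx}{\Gamma}\Big(\sum_{j=1}^J\frac{I_j\gamma_j^2}{H_j^2}\Big)^{1/2}\le C\epsilon.$$

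Any interval as in (b) thus contains $F(t)+x\Gamma$ with probability at least $1-2\alpha-C\epsilon$ under $F$. Integrating over $x$, as in Pratt (1961), shows that its expected length is at least $\epsilon\Gamma(1-2\alpha-C\epsilon)$. For small $\epsilon$ this proves (b).

For the minimax bound, take $F$ uniform and $d=1$. The Lebesgue density of $G_\epsilon$ is then at most $1+C\epsilon$, which is at most $f_{\max}$ for small $\epsilon$. Le Cam's two-point inequality for $F$ and $G_\epsilon$ finishes the proof. ∎

## D Proof of Theorem 3.3

### D.1 Part (a)

Under Assumption 2, $\eta^2+1/(nN)=o(s^2)$ and $B/n=o(s)$. Lemma 2 gives $\beta^\pm=\pm r+o(s)$. Lemma 3 now yields the expansions of $F^U$ and $F^L$.

Hence there is $\delta_n\to0$ such that, with probability tending to one, the event $|F^U-\widetilde F-r|>\delta_ns$ has conditional probability at most $\delta_n$. In that case $q_{1-\alpha}(F^U)-r$ lies, up to $\delta_ns$, between the conditional $1-\alpha-\delta_n$ and $1-\alpha+\delta_n$ quantiles of $\widetilde F$. By the normal approximation to the beta law, both are $\widehat F_n+z\sigma n^{-1/2}+o_p(n^{-1/2})$.

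The lower limit is treated in the same way. This proves (7), and the last claim follows from $\ell_n\asymp s$.

### D.2 Part (b)

For fixed real $u$ and large $n$, let $F_u$ have $\Pi$-density
$$h\Big[1+\frac{u\{\chi-F(t)\}}{\sigma\sqrt n}\Big].$$
Then $F_u(t)=F(t)+u\sigma n^{-1/2}$. We shall find distributions $G$, depending on $n$, such that for large $n$
$$G(t)>F_u(t)+r-\delta s,\qquad G(t-)<F_u(t)-r+\delta s, \tag{13}$$
and such that the total variation distance between the laws of the sample under $G$ and $F_u$ tends to zero.

By passing to subsequences, we may assume that $Ks$ either tends to infinity or is bounded. In the first case $r=o(s)$, and $G=F_u$ will do. So suppose that $Ks$ is bounded. We will collect the mass near $t$ into atoms on a lattice slightly too fine for the design to resolve.

*Step 1: construction.* Fix $\epsilon\in(0,1/2)$ and put
$$J=\lceil(1+\epsilon)K\rceil,\qquad k=\lceil\epsilon K\rceil,\qquad q=J+k+2d,\qquad h_0=(1-\epsilon)h(\tau).$$
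Assumption 2(iii) gives $I_J=o(K)$.

On the circle $\mathbb R/2\pi\mathbb Z$, let $\Upsilon$ be the uniform probability. Let $\Upsilon_q$ be the uniform probability on the $q$ points $\tau+2\pi l/q$. Put
$$\Omega(\phi)=\Delta_k(\phi-\tau)/k,\qquad\rho^\circ=2h_0\,\Omega\,(\Upsilon_q-\Upsilon).$$
Here $0\le\Omega\le1=\Omega(\tau)$, and $\Omega=O(k^{-2})$ uniformly outside each neighborhood of $\tau$. Let $\rho$ be the image of $\rho^\circ$ under $\phi\mapsto|\phi|$, $\phi\in(-\pi,\pi]$. Set $G=F_u+w\rho$.

The negative part of $w\rho$ has $\Pi$-density $h_0w(\phi)\{\Omega(\phi)+\Omega(-\phi)\}$. For large $n$ this is at most $(1-\epsilon/2)h(\phi)$. Near $\tau$ the bound follows from the continuity of $h$ and $w$ at $\tau$. Elsewhere it follows from $h\ge cw$ and $\Omega=O(k^{-2})$. The density of $F_u$ is eventually at least $(1-\epsilon/2)h$, so $G$ is nonnegative.

*Step 2: the data cannot distinguish $G$ from $F_u$.* Expanding the Fejér kernel gives
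$$\int e^{ij(\phi-\tau)}d\rho^\circ=\frac{2h_0}k\sum_{l\ne0}\Big(1-\frac{|lq-j|}k\Big)_+.$$
Since $q\ge2k$, at most one term is nonzero. Hence $\hat\rho_j=0$ for $0\le j\le J+2d$, and $|\hat\rho_j|\le2h_0/k$ for all $j$. Also $\|\rho\|\le\|\rho^\circ\|\le4h_0/k$. By Lemma 5, $G$ is a probability distribution and
$$\mathcal H_m^2\le C\min\Big\{\frac1{k^2}\sum_{j\ge J}\lambda_j(m),\ \frac1k\Big\}.$$

If $m\le2J^2$, Lemma 1(b) bounds the sum by $(1+m/J)\lambda_J(m)\le3J\lambda_J(m)$. If $m>2J^2$, then $\lambda_J(m)\ge1/2$, and we use the second term of the minimum. In both cases $\mathcal H_m^2\le C_\epsilon\lambda_J(m)/K$. Therefore
$$\sum_{i=1}^n\mathcal H_{m_i}^2\le C_\epsilon I_J/K\to0.$$

*Step 3: the change at $t$.* The measure $\rho^\circ$ has total mass zero, is symmetric about $\tau$, and has an atom of mass $2h_0/q$ at $\tau$. For small fixed $\zeta>0$, its variation outside $[\tau-\zeta,\tau+\zeta]$ is $O(k^{-2})$. Thus
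$$\rho^\circ([\tau-\zeta,\tau])=\frac{h_0}q+O(k^{-2}),\qquad\rho^\circ([\tau-\zeta,\tau))=-\frac{h_0}q+O(k^{-2}).$$
Inserting the factor $w$ changes these quantities by at most $C\zeta/k$. Letting $n\to\infty$ and then $\zeta\to0$, we find
$$G(t)-F_u(t)\sim\frac{h_0}q\sim\frac{1-\epsilon}{1+2\epsilon}\,r,\qquad G(t-)-F_u(t)\sim-\frac{1-\epsilon}{1+2\epsilon}\,r.$$
Since $r\le Cs$, (13) holds if $\epsilon$ is small enough.

*Step 4: testing.* Let $u\ge0$, and let $\mathcal A$ be the first event in (8). By (13), $\mathcal A$ implies $U'<G(t)$. Validity and Step 2 give $pr_{F_u}(\mathcal A)\le\alpha+o(1)$.

The likelihood ratio of $F$ to $F_u$, based on all pairs $(P_i,X_i)$, is a nonincreasing function of the binomial variable $n\widehat F_n$. The statistic $\sqrt n\{\widehat F_n-F(t)\}/\sigma$ is asymptotically $\mathrm{Normal}(0,1)$ under $F$ and $\mathrm{Normal}(u,1)$ under $F_u$. The Neyman–Pearson lemma therefore gives $pr_F(\mathcal A)\le\Phi(u-z)+o(1)$.

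For the second inequality, note that a valid lower limit also satisfies $pr_G\{L'>G(t-)\}\le\alpha$. To see this, keep $n$ fixed, move the atom of $G$ at $t$ to $t+\zeta$, and let $\zeta\downarrow0$. The law of the data converges in total variation. Now repeat the argument with $F_{-u}$ and the second half of (13).

Finally, given $\delta\in(0,1)$, choose $\delta'>0$ with $4\delta's\le\delta\ell_n$ for large $n$. Apply (8) with $\delta'$ and $u=(1-\delta/2)z$. With probability at least $1-2\Phi(-\delta z/2)-o(1)$, neither event occurs, and then $U'-L'\ge(1-\delta)\ell_n$. ∎

## E Proofs of Proposition 1 and the corollaries

*Proof of Proposition 1.* By Lemma 1(b), every design satisfies $I_{j+1}\le e^{-j/\bar m}I_j$. If $K\ge1$, this gives $1\le I_K\le n\exp\{-K(K-1)/(2\bar m)\}$. Hence
$$N^2\le C\bar m(1+\log n). \tag{14}$$

*Cases (a) and (b).* In both cases there is a fixed $\theta>0$ such that
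$$I_j\ge\theta n\exp\{-2j^2/(\theta\bar m)\},\qquad j\le\theta\bar m/2. \tag{15}$$
Split the sum defining $\eta^2$ at $j=2\sqrt{\bar m}$.

Below this point $I_j\ge cn$. In case (a) we also have $1-I_j/n\le Cj^2/\bar m$, so these terms total $O(n^{-1}\bar m^{-1/2})=o(s^2)$. In case (b) they total $O(1/n)$, which is $o(s^2)$ by (14).

For $2\sqrt{\bar m}\le j<K$, the ratio of $1/(j^2I_j)$ to the next such term is at most $\exp(2/j-j/\bar m)\le\exp(-\bar m^{-1/2})$. The last term is at most $K^{-3}$. So the remaining terms total at most
$$2\sqrt{\bar m}\,K^{-3}\,1\{K\ge2\sqrt{\bar m}\}. \tag{16}$$

Passing to subsequences leaves two possibilities.

- If $\sqrt{\bar m}=o(n)$, then (15) gives $K/\sqrt{\bar m}\to\infty$. So (16) is $o(s^2)$, and
$$I_{\lceil(1+\epsilon)K\rceil}\le N\exp\{-(\epsilon K-1)K/\bar m\}=o(K).$$
- If $\sqrt{\bar m}\ge cn$, then (15) gives $K\ge c'n$, and so $Ks\to\infty$. Now (16) is at most $K^{-2}=o(s^2)$, and $I_{\lceil(1+\epsilon)K\rceil}<N=o(K^2s)$.

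Assumption 2 holds either way.

*Formula (6).* For equal designs, $K$ is the largest $j$ with $-\log\lambda_j(m)\le\log(n/j)$. If $j/m\to x\in(0,1]$, Stirling's formula gives
$$-m^{-1}\log\lambda_j(m)\to(1+x)\log(1+x)+(1-x)\log(1-x).$$
The limit increases from $0$ to $\log4$, and $\log j=o(m)$. This gives the first line of (6).

If $j=o(m)$, the product formula gives $-\log\lambda_j(m)\sim j^2/m$. When $j$ is asymptotic to a constant multiple of $\{m\log(n/\sqrt m)\}^{1/2}$ and $m\ll n^2$, we have $\log(n/j)\sim\log(n/\sqrt m)$. This gives the second line.

*Case (c).* Use primes for the equal design with $m'=\min(n,\min_im_i)$. By (6), $K'^2/n\to\infty$. By case (a), $\eta'^2=o(1/n)$. Since $I_j\ge I_j'$, we have $K\ge K'$. Using $I_j\ge j$ for $j\le K$,
$$\eta^2\le\eta'^2+\sum_{j>K'}j^{-3}=o(1/n).$$
Also $Ks\to\infty$, which gives (iii) as above. ∎

*Proof of Corollary 1.* In (a), the preceding proof gives $K^2/n\to\infty$. Thus $r=o(n^{-1/2})$ and $s\asymp n^{-1/2}$, and Theorem 3.3(a) applies. Part (c) follows from (6), which gives $K^2\sim\gamma n/2$.

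For (b), choose $\gamma$ so that $m=\lceil\gamma n/\log n\rceil\ge\max_im_i$ along the subsequence. Subsampling $m_i$ out of $m$ trials turns valid limits for the given design into valid randomized limits for the equal design, with the same law. Now apply (c) and Theorem 3.3(b). ∎

*Proof of Corollary 2.* By Theorem 3.2, it suffices to minimize $s$. Lemma 1(b) gives
$$\frac T2\ge\sum_jjI_j\ge K\sum_{j=1}^Kj\ge\frac{K^3}2.$$
So $s\ge1/N\ge T^{-1/3}/2$ for every design.

The design (9) is within the budget, because
$$\sum_im_i\le n+\int_0^\infty\min\{(n/x)^{4/3},n^{4/5}\}\,dx=n+4n^{6/5}\le T.$$
For $1\le j\le n^{2/5}/2$, each unit with $i\le n(2j^2)^{-3/4}$ has $m_i\ge2j^2$, and so $\lambda_j(m_i)\ge1/2$. Thus $I_j\ge cnj^{-3/2}$ in this range, and $N\ge cn^{2/5}$. Using $I_j\ge j$ for the remaining $j\le K$,
$$s^2\le\frac1{N^2}+\frac Cn\sum_{j\le n^{2/5}/2}j^{-1/2}+\sum_{j>n^{2/5}/2}j^{-3}\le Cn^{-4/5}\le CT^{-2/3}.$$

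For equal designs, (14) gives $s^4\ge1/(nN^2)\ge c/(T\log T)$. Conversely, take $m=\lfloor(T/\log T)^{1/2}\rfloor$ and $n=\lfloor T/m\rfloor$. Proposition 1 gives $K^2\asymp n$, and hence $s\asymp n^{-1/2}\asymp(T\log T)^{-1/4}$. ∎
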